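\documentclass[11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sdk}{\mathcal S_{d,k}}
\newcommand{\Ell}{\mathcal E^s_{d,k}(B)}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fD}{\mathfrak D}
\newcommand{\X}{\mathbf X}
\newcommand{\tr}{\operatorname{tr}}

\title{Rank-Aware Minimax Bounds on Fixed-Cardinality Subsets:\\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{Biau2026} bounds the minimax risk of regression on the
\(k\)-subsets of a \(d\)-element set by two scales, one due to noise
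and one due to the rank deficiency of the design. We give a short,
self-contained proof of his two minimax theorems, for all parameter
values and with explicit constants. One integration by parts, the van
Trees argument, bounds the risk from below in terms of a random
eigenvalue of the Gram matrix. The mean of this eigenvalue gives the
first scale, and its atom at zero gives the second. The rank-aware upper
bound follows from Lagrange's identity for a sum of squares. The proof
needs no packing, testing inequality, or averaging of operators. As a
complement, we show that the rank-aware bounds match up to a factor
depending only on the smoothness order, even when \(\min(k,d-k)\) grows.

\smallskip
\noindent\textbf{Keywords.}
Fixed-cardinality subsets; Johnson graph; minimax estimation; random
design; van Trees inequality.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Consider an agronomist who has twelve plant species and wishes to know
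the mean yield of each mixture of four. There are \(495\) mixtures. If
each of \(495\) plots receives one at random, about \(37\%\) of the
mixtures are never sown. The resulting table of yields is therefore noisy
where it is filled in and blank elsewhere, and a risk bound has to
account for both defects.

In the model of \citet{Biau2026}, the inputs \(S_1,\ldots,S_n\) are
drawn independently and uniformly from the family \(\Sdk\) of
\(k\)-subsets of \(\{1,\ldots,d\}\), and the responses are
\[
  Y_j=f(S_j)+\varepsilon_j,\qquad j=1,\ldots,n.
\]
The noise has variance proxy \(\sigma^2\), and \(f\) lies in a
Johnson--Sobolev ellipsoid of order \(s\) and budget \(B\). This
ellipsoid has \(m=\min(k,d-k)\) levels, with weights
\(1=\gamma_1^s<\cdots<\gamma_m^s\).

\paragraph{Minimax risk and its two scales.}
The minimax risk \(R_n^\star\) is described by a spectral scale \(\fR\)
and a design-deficiency scale \(\fD\), both defined in
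\eqref{eq:scales}. The analysis of \citet{Biau2026} culminates in his
Theorem~6.5: with universal constants \(c,C>0\),
\begin{equation}\label{eq:known-rank}
  c\,(\fR+\fD)\leqslant R_n^\star\leqslant C\gamma_m^s(\fR+\fD).
\end{equation}
He derives it using his other minimax result, Theorem~4.4, which reads
\begin{equation}\label{eq:known-spectral}
  c\,\fR\leqslant R_n^\star\leqslant2(1+B/\sigma^2)\,\fR.
\end{equation}

\paragraph{One prior and one identity.}
The original lower bound in \eqref{eq:known-rank} takes three arguments.
They are a Varshamov--Gilbert packing with Fano's inequality, a
two-point test for dimensions below eight, and a posterior computation
for a spherical prior in the noiseless model. We replace all three by a
single computation with a product prior.

The original upper bound chooses between harmonic projection and
centered completion according to the signal-to-noise ratio. Projection
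requires constant leverage and a comparison of cutoffs. Completion is
analyzed by averaging a random projector and identifying the matrices
that commute with all permutations. We show that \eqref{eq:known-rank}
does not need projection at all, and we read the loss of completion off
an algebraic identity.

\paragraph{Contributions and scope.}
Theorem~\ref{thm:rank-aware} gives \eqref{eq:known-rank} with
\(c=1/21\) and \(C=8\). Its whole proof consists of
Section~\ref{sec:rank-aware} and the two computations in
Section~\ref{supp:main} of the Supplementary Material.
Theorem~\ref{thm:spectral} recovers \eqref{eq:known-spectral} from the
same lower bound. Theorem~\ref{thm:uniform}, on which nothing else
depends, replaces \(C\gamma_m^s\) by a function of \(s\) alone. This
answers the question in \citet[Section~7]{Biau2026} about growing \(m\).
We do not revisit that paper's results on juntas, stable least squares,
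or frames.

Section~\ref{sec:related} credits the tools, and Section~\ref{sec:model}
sets the notation. Section~\ref{sec:rank-aware} treats the rank-aware
bounds, Section~\ref{sec:projection} the two results that use
projection, and Section~\ref{sec:discussion} the remaining questions.

\section{Related work}\label{sec:related}

\paragraph{Regression on fixed-cardinality subsets.}
The model, the two scales, and the projection and completion estimators
are taken from \citet{Biau2026}. His proofs of \eqref{eq:known-rank} and
\eqref{eq:known-spectral} are the only earlier ones we know, and none of
his results is assumed below. The decomposition that defines the
function class is classical \citep{Gottlieb1966,Delsarte1973}.

\paragraph{Bayesian information bounds.}
The integration by parts behind Proposition~\ref{prop:lower} is that of
\citet{VanTrees1968}, whose use for minimax bounds was developed by
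\citet{GillLevit1995}. We carry it out in full. Our prior is a product
of rescaled symmetric beta laws, a choice also made by
\citet{GaillardEtAl2018} in sequential regression.

\paragraph{Ellipsoids and random design.}
Comparing truncation with a hard finite-dimensional subproblem is
standard for ellipsoids \citep{DonohoLiuMacGibbon1990}. Expected traces
of inverse Gram matrices govern the minimax risk of random-design linear
regression \citep{Mourtada2022}, and \citet{PathakWainwrightXiao2024}
obtain a sharp characterization of this kind under elliptical
constraints. Up to constants, Proposition~\ref{prop:lower} is a special
case of their lower bound. For linear prediction rules,
\citet{AymeLoureiro2025} split a similar trace into a noiseless error
and a variance-like term. We therefore claim no novelty for the trace
inequality. What we add is that a version provable in a few lines
already yields both \(\fR\) and \(\fD\).

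\paragraph{Survey sampling and residual fitting.}
Our treatment of the unobserved subsets is the textbook fact that the
sample variance is unbiased under simple random sampling
\citep[Chapter~2]{Cochran1977}. The inverse binomial moment, which
\citet{Biau2026} also uses, is familiar from partitioning estimates
\citep[Chapter~4]{GyorfiEtAl2002}. In Theorem~\ref{thm:uniform} we fit
the residual of a pilot estimator on fresh data, as in multilevel Monte
Carlo approximation; see \citet{Krieg2019} and the references there.

\section{Model and Johnson--Sobolev class}\label{sec:model}

\subsection{Observations and risk}

Fix integers \(d\geqslant2\), \(1\leqslant k\leqslant d-1\), and
\(n\geqslant1\), and real numbers \(s,B,\sigma^2>0\). Every statement
below holds for all such values. Put \(N=\binom dk\geqslant2\), and give
functions on \(\Sdk\) the inner product
\(\langle f,g\rangle=N^{-1}\sum_Sf(S)g(S)\), with norm \(\|\cdot\|_2\).

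The errors \(\varepsilon_j\) are independent of one another and of the
design. Their common law belongs to the set \(\mathcal P_{\sigma^2}\) of
centered laws with \(\E e^{t\varepsilon}\leqslant e^{\sigma^2t^2/2}\)
for all real \(t\). We use only that these laws have variance at most
\(\sigma^2\) and include the Gaussian law \(\mathcal N(0,\sigma^2)\).
For the class \(\Ell\) defined next, set
\[
  R_n^\star=\inf_{\widehat f}\ \sup_{f\in\Ell}\
  \sup_{P\in\mathcal P_{\sigma^2}}\E_{f,P}\|\widehat f-f\|_2^2,
\]
where \(\widehat f\) is any measurable estimator.

\subsection{Harmonic levels and the two scales}

For \(0\leqslant r\leqslant m\), let \(U_r\) be the span of the
functions \(S\mapsto\one_{\{T\subseteq S\}}\) with \(|T|=r\). These
spaces are nested, and \(\dim U_r=\binom dr\) \citep{Gottlieb1966}. For
\(r\geqslant1\), let \(P_r\) be the orthogonal projector onto
\(U_r\cap U_{r-1}^\perp\). For \(0\leqslant D\leqslant m\), the centered
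functions in \(U_D\) form a space \(W_D\) of dimension
\(p_D=\binom dD-1\). In particular, \(p_m=N-1\), and \(W_m\) contains
every centered function. The Johnson--Sobolev ellipsoid is
\[
  \Ell=\Bigl\{f\in W_m:\sum_{r=1}^m\gamma_r^s\|P_rf\|_2^2
  \leqslant B\Bigr\},
  \qquad \gamma_r=\frac{r(d-r+1)}d.
\]
The \(\gamma_r\) are the nonzero eigenvalues of the rescaled Laplacian
of the Johnson graph \citep{Delsarte1973}, although the proofs do not
use this interpretation.

Write \(a_D=B/\gamma_D^s\) and \(v_D=\sigma^2p_D/n\) for
\(1\leqslant D\leqslant m\), and put \(a_{m+1}=v_0=0\). Since the
weights increase,
\begin{align}
  g\in W_D,\ \|g\|_2^2\leqslant a_D
  &\ \Longrightarrow\ g\in\Ell
  &&(1\leqslant D\leqslant m),\label{eq:ball}\\
  f\in\Ell
  &\ \Longrightarrow\ \sum_{r>D}\|P_rf\|_2^2\leqslant a_{D+1}
  &&(0\leqslant D\leqslant m).\label{eq:tail}
\end{align}
The case \(D=0\) of \eqref{eq:tail} says that \(\|f\|_2^2\leqslant B\).

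Given an orthonormal basis \(e_1,\ldots,e_{p_D}\) of \(W_D\), let
\(\X_D\) be the \(n\times p_D\) matrix with \((j,i)\) entry
\(e_i(S_j)\). Its normalized expected rank deficiency is
\(\rho_{D,n}=\E[\dim\ker\X_D]/p_D\). The two scales are
\begin{equation}\label{eq:scales}
  \fR=\max_{1\leqslant D\leqslant m}\min\{a_D,v_D\},
  \qquad
  \fD=\max_{1\leqslant D\leqslant m}a_D\,\rho_{D,n}.
\end{equation}

\section{Gram spectrum, completion, and minimax risk}
\label{sec:rank-aware}

\subsection{One lower bound for both scales}

Let \(\Lambda_D\) be picked uniformly among the \(p_D\) eigenvalues,
counted with multiplicity, of the Gram matrix
\(\widehat G_D=n^{-1}\X_D^\top\X_D\). This matrix is positive
semidefinite, has expectation \(I\) by orthonormality, and has the same
kernel as \(\X_D\). Hence
\begin{equation}\label{eq:mean-atom}
  \Lambda_D\geqslant0,\qquad \E\Lambda_D=1,\qquad
  \P(\Lambda_D=0)=\rho_{D,n}.
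\end{equation}

\begin{proposition}[Gram-spectrum lower bound]\label{prop:lower}
For \(1\leqslant D\leqslant m\),
\[
  R_n^\star\geqslant\E\left[\frac1{10/a_D+\Lambda_D/v_D}\right].
\]
\end{proposition}

The proof is in Section~\ref{supp:lower}. By \eqref{eq:mean-atom} and
Jensen's inequality, the expectation is at least
\((10/a_D+1/v_D)^{-1}\geqslant\min\{a_D,v_D\}/11\). On the other hand,
the event \(\{\Lambda_D=0\}\) alone contributes \(a_D\rho_{D,n}/10\).
As \(D\) is arbitrary,
\begin{equation}\label{eq:both}
  \fR\leqslant11R_n^\star
  \qquad\text{and}\qquad
  \fD\leqslant10R_n^\star.
\end{equation}

\subsection{Completion of the unobserved values}

Define \(\widehat f^{\,\mathrm{comp}}\) at each observed subset as the
mean of the responses recorded there. Give the unobserved subsets, if
there are any, the one common value that makes
\(\widehat f^{\,\mathrm{comp}}\) sum to zero. Let \(M_n\) be their
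number. The matrix \(\X_m\) has \(N-1\) columns and at most \(N-M_n\)
distinct rows, so
\begin{equation}\label{eq:mu}
  \mu_n:=\frac{\E(M_n-1)_+}{N-1}\leqslant\rho_{m,n}.
\end{equation}

\begin{proposition}[Completion risk]\label{prop:completion}
For every centered \(f\) and every \(P\in\mathcal P_{\sigma^2}\),
\[
  \E_{f,P}\|\widehat f^{\,\mathrm{comp}}-f\|_2^2
  \leqslant\mu_n\|f\|_2^2+8v_m.
\]
\end{proposition}

The first term arises because the unobserved subsets form a simple
random sample of the domain, and a constant fit misses the variance of
\(f\) within that sample. Section~\ref{supp:completion} gives the
computation.

\subsection{The rank-aware theorem}

\begin{theorem}[Rank-aware bounds]\label{thm:rank-aware}
For all \(d,k,n,s,B,\sigma^2\) as in Section~\ref{sec:model},
\[
  \frac{\fR+\fD}{21}\leqslant R_n^\star
  \leqslant\gamma_m^s\,(8\fR+\fD).
\]
\end{theorem}

Adding the two inequalities in \eqref{eq:both} proves the left side. For
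the right side, the zero estimator has risk at most \(B\). Completion
has risk at most \(B\rho_{m,n}+8v_m\), by
Proposition~\ref{prop:completion} and \eqref{eq:mu}. Since
\(B=\gamma_m^sa_m\) and \(\gamma_m^s\geqslant1\), the better of the two
gives
\[
  R_n^\star\leqslant8\min\{B,v_m\}+B\rho_{m,n}
  \leqslant\gamma_m^s\bigl(8\min\{a_m,v_m\}+a_m\rho_{m,n}\bigr)
  \leqslant\gamma_m^s(8\fR+\fD).
\]
This proves the theorem, and with it \eqref{eq:known-rank}.

\section{Projection and uniformity in the number of levels}
\label{sec:projection}

\subsection{The spectral theorem}

For \(0\leqslant D\leqslant m\), the projection estimator is
\[
  \widehat f_D^{\,\mathrm{proj}}
  =\sum_{i=1}^{p_D}\Bigl\{\frac1n\sum_{j=1}^nY_je_i(S_j)\Bigr\}e_i.
\]
The next bound is Proposition~4.3 of \citet{Biau2026}. His variance
calculation is already elementary, and we give it in condensed form in
Section~\ref{supp:projection}.

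\begin{proposition}[Projection bound]\label{prop:projection}
For \(0\leqslant D\leqslant m\), \(f\in\Ell\), and
\(P\in\mathcal P_{\sigma^2}\),
\[
  \E_{f,P}\|\widehat f_D^{\,\mathrm{proj}}-f\|_2^2
  \leqslant(\sigma^2+B)\frac{p_D}n+a_{D+1}.
\]
\end{proposition}

\begin{theorem}[Spectral bounds]\label{thm:spectral}
For all \(d,k,n,s,B,\sigma^2\) as in Section~\ref{sec:model},
\[
  \frac{\fR}{11}\leqslant R_n^\star
  \leqslant\Bigl(2+\frac B{\sigma^2}\Bigr)\fR.
\]
\end{theorem}

The left side is in \eqref{eq:both}. For the right side, take the least
\(D\geqslant0\) with \(a_{D+1}\leqslant\fR\). Either \(D=0\) or
\(a_D>\fR\geqslant\min\{a_D,v_D\}\), and in both cases
\(v_D\leqslant\fR\). Proposition~\ref{prop:projection} then bounds the
risk by \((1+B/\sigma^2)\fR+\fR\). This proves the theorem, and with it
\eqref{eq:known-spectral}.

\subsection{A constant depending only on smoothness}

Proposition~\ref{prop:completion} applies to any centered function, and
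so to the residual of a pilot estimator. A projection pilot that keeps
half of the levels brings the signal budget from \(B\) down to the order
of \(a_m\). This removes the factor \(\gamma_m^s\).

\begin{theorem}[Uniform rank-aware bounds]\label{thm:uniform}
Let \(K_s=\sup_{D\geqslant0}(D+1)^s(2/3)^{D/2}\) and
\(A_s=8K_s+2^s\). For all \(d,k,n,s,B,\sigma^2\) as in
Section~\ref{sec:model},
\[
  \frac{\fR+\fD}{21}\leqslant R_n^\star\leqslant4A_s(\fR+\fD).
\]
\end{theorem}

For fixed \(s\), the minimax risk thus has order \(\fR+\fD\) however
\(d\), \(k\), \(n\), and \(B/\sigma^2\) vary. The proof is in
Section~\ref{supp:uniform}.

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:rank-aware} makes no use of the Johnson
graph. It applies on any finite set with the uniform design, to any
orthogonal decomposition of the centered functions with increasing
weights starting at one. Permutation symmetry enters only in
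Proposition~\ref{prop:projection}, and the formulas for \(p_D\) and
\(\gamma_D\) only in Theorem~\ref{thm:uniform}. Using one prior has a
small price: the spherical prior of \citet{Biau2026} gives the
intermediate bound \(\fD\leqslant R_n^\star\) without our factor \(10\).
This does not affect either of his minimax theorems.

We have not determined the best dependence on \(s\) in
Theorem~\ref{thm:uniform}. The choice of estimator also relies on \(s\),
\(B\), and \(\sigma^2\), and adaptation to these parameters is not
addressed here.

\clearpage
\appendix

\section*{Supplementary Material}

Section~\ref{supp:main} proves the two propositions behind
Theorem~\ref{thm:rank-aware}. Section~\ref{supp:further} is needed only
for Section~\ref{sec:projection}.

\section{Lower-bound and completion proofs}\label{supp:main}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{supp:lower}

Write \(p=p_D\), \(\X=\X_D\), and \(h=\sqrt{a_D/p}\), and let the noise
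be \(\mathcal N(0,\sigma^2)\). Independently of the design and the
noise, draw \(\theta_1,\ldots,\theta_p\) i.i.d.\ from the density
\[
  w(t)=\frac{15}{16h}\Bigl(1-\frac{t^2}{h^2}\Bigr)^2,
  \qquad |t|\leqslant h.
\]
It vanishes at \(\pm h\), and
\(\int(w')^2/w=\int_{-h}^h15t^2h^{-5}\,\mathrm dt=10/h^2\). By
\eqref{eq:ball}, \(f=\sum_i\theta_ie_i\) lies in \(\Ell\). For an
estimator \(\widehat f\), let \(\widehat\theta_i\) be the point of
\([-h,h]\) nearest to \(\langle\widehat f,e_i\rangle\). Bessel's
inequality gives
\(\|\widehat f-f\|_2^2\geqslant|\widehat\theta-\theta|^2\), so the
worst-case risk of \(\widehat f\) is at least
\(\E|\widehat\theta-\theta|^2\).

Condition on the design. Let \(q(\theta,y)\) be the joint density of
\(\theta\) and \(Y=\X\theta+\varepsilon\), and consider the score
\[
  Z=\nabla_\theta\log q(\theta,Y)
   =\Bigl(\frac{w'(\theta_i)}{w(\theta_i)}\Bigr)_{i\leqslant p}
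    +\frac{\X^\top\varepsilon}{\sigma^2}.
\]
The variables \(w'(\theta_i)/w(\theta_i)\) and \(\varepsilon_j\) are
independent and centered, whence
\[
  J:=\E[ZZ^\top]=\frac{10}{h^2}I+\frac{\X^\top\X}{\sigma^2}
  =p\Bigl(\frac{10}{a_D}I+\frac{\widehat G_D}{v_D}\Bigr).
\]
Now \(\widehat\theta\) is a bounded function of \(y\) alone, and \(q\)
vanishes on the boundary of \([-h,h]^p\). Integration by parts in
\(\theta\) therefore gives
\[
  \E[(\widehat\theta-\theta)Z^\top]
  =\iint(\widehat\theta(y)-\theta)\,\nabla_\theta q(\theta,y)^\top
   \,\mathrm d\theta\,\mathrm dy=I.
\]
Expanding a square with these two identities yields
\[
  0\leqslant\E|\widehat\theta-\theta-J^{-1}Z|^2
  =\E|\widehat\theta-\theta|^2-\tr J^{-1}.
\]
Finally, \(\tr J^{-1}\) is the mean of \((10/a_D+\lambda/v_D)^{-1}\)
over the eigenvalues \(\lambda\) of \(\widehat G_D\). Averaging over the
design finishes the proof. \qed

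\subsection{Proof of Proposition~\ref{prop:completion}}
\label{supp:completion}

Let \(\mathcal O\) and \(\mathcal U\) be the families of observed and
unobserved subsets, and write \(M=M_n\) and
\(\Delta=\widehat f^{\,\mathrm{comp}}-f\). Recall Lagrange's identity
\[
  M\sum_{i=1}^Mx_i^2
  =\Bigl(\sum_{i=1}^Mx_i\Bigr)^2+\sum_{i<j}(x_i-x_j)^2.
\]
If \(M\geqslant1\), then \(\Delta\) sums to zero and
\(\widehat f^{\,\mathrm{comp}}\) is constant on \(\mathcal U\). Applying
the identity to the values of \(\Delta\) on \(\mathcal U\) gives
\begin{equation}\label{eq:loss}
  N\|\Delta\|_2^2
  =\sum_{S\in\mathcal O}\Delta(S)^2
  +\frac1M\Bigl(\sum_{S\in\mathcal O}\Delta(S)\Bigr)^2
  +\frac1M\sum_{\{S,T\}\subseteq\mathcal U}\{f(S)-f(T)\}^2.
\end{equation}
If \(M=0\), the same formula holds without its last two terms.

Given \(M\), each pair \(\{S,T\}\) lies in \(\mathcal U\) with
probability \(M(M-1)/\{N(N-1)\}\), by symmetry. Since \(f\) is centered,
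Lagrange's identity also shows that the sum of \(\{f(S)-f(T)\}^2\) over
all pairs is \(N^2\|f\|_2^2\). The last term of \eqref{eq:loss} thus has
expectation \(N\mu_n\|f\|_2^2\).

Let \(C(S)\sim\operatorname{Bin}(n,1/N)\) count the observations at
\(S\). Given the design, the variables \(\Delta(S)\),
\(S\in\mathcal O\), are independent and centered, with variances at most
\(\sigma^2/C(S)\leqslant2\sigma^2/\{C(S)+1\}\). Moreover,
\[
  \E\frac1{C(S)+1}=\int_0^1\E(1-t)^{C(S)}\,\mathrm dt
  =\int_0^1\Bigl(1-\frac tN\Bigr)^n\mathrm dt\leqslant\frac Nn.
\]
Each of the first two terms of \eqref{eq:loss} therefore has expectation
at most \(2\sigma^2N^2/n\), which is at most \(4Nv_m\) because
\(N\leqslant2(N-1)\). Dividing by \(N\) gives the claim. \qed

\section{Projection and uniformity proofs}\label{supp:further}

\subsection{Proof of Proposition~\ref{prop:projection}}
\label{supp:projection}

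By the Cauchy--Schwarz inequality,
\(\sum_ie_i(S)^2=\max\{g(S)^2:g\in W_D,\ \|g\|_2\leqslant1\}\).
Relabelings of the items preserve \(W_D\) and the norm, and they act
transitively on \(\Sdk\). The sum is therefore constant in \(S\), and so
equals its mean \(p_D\). The coefficients of
\(\widehat f_D^{\,\mathrm{proj}}\) are unbiased for the
\(\langle f,e_i\rangle\), and their variances add up to at most
\[
  \frac1n\E\Bigl[Y_1^2\sum_ie_i(S_1)^2\Bigr]
  =\frac{p_D}n\E Y_1^2\leqslant(\sigma^2+B)\frac{p_D}n.
\]
The squared bias is at most \(a_{D+1}\), by \eqref{eq:tail}. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{supp:uniform}

Only the upper bound is new. Note that \(A_s\geqslant9\). If
\(N\leqslant3\), then \(m=1\) and Theorem~\ref{thm:rank-aware} suffices,
so assume \(N\geqslant4\).

\emph{Halving a cutoff.}
For \(0\leqslant D\leqslant m\), put \(H=\lfloor D/2\rfloor\) and
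\(r=\min(D+1,m)\). Since \(d\geqslant2D\),
\[
  \binom dH\Big/\binom dD
  =\prod_{j=1}^{D-H}\frac{H+j}{d-D+j}
  \leqslant\prod_{j=1}^{D-H}\frac{H+j}{D+j}
  \leqslant(2/3)^{D/2},
\]
where each factor is at most \(2/3\) because
\(3H+j\leqslant D+2H\leqslant2D\). Hence
\(p_H\leqslant(2/3)^{D/2}p_D\), and \(\gamma_r\leqslant D+1\) gives
\(Bp_H\leqslant K_sa_rp_D\). Also \(H+1\leqslant r\leqslant2(H+1)\) and
\(\gamma_i/i\) decreases in \(i\), so \(a_{H+1}\leqslant2^sa_r\). By
Proposition~\ref{prop:projection}, the projection estimator \(g\) with
cutoff \(H\), computed from \(\ell\geqslant\max(1,p_D/8)\) observations,
satisfies
\begin{equation}\label{eq:pilot}
  \E\|g-f\|_2^2\leqslant\frac{\sigma^2p_D}{\ell}+A_sa_r,
  \qquad f\in\Ell.
\end{equation}
From now on, let \(D\) be the largest index in \(\{1,\ldots,m\}\) with
\(p_D\leqslant2n\) and \(v_D\leqslant a_D\), or \(D=0\) if there is
none. Then \(v_D\leqslant\fR\).

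\emph{The case \(D<m\).}
If \(v_{D+1}>a_{D+1}\), then \(a_{D+1}\leqslant\fR\). Otherwise
\(p_{D+1}>2n\). As \(\X_{D+1}\) has only \(n\) rows, this forces
\(\rho_{D+1,n}\geqslant1/2\) and \(a_{D+1}\leqslant2\fD\). Taking
\(\ell=n\) in \eqref{eq:pilot} gives
\[
  R_n^\star\leqslant\fR+A_s(\fR+2\fD)\leqslant4A_s(\fR+\fD).
\]

\emph{The case \(D=m\).}
Take \(\ell=\lfloor N/4\rfloor\geqslant N/8\). From
\(4\ell\leqslant N\leqslant2n+1\) and parity, \(\ell\leqslant n/2\).
Compute \(g\) from the first \(\ell\) observations, apply completion to
the pairs \((S_j,Y_j-g(S_j))\) with \(j>\ell\), and add \(g\) to the
result. The residual \(f-g\) is centered. Using
Proposition~\ref{prop:completion} conditionally on \(g\), and then
\eqref{eq:pilot}, we obtain
\begin{equation}\label{eq:two-stage}
  R_n^\star\leqslant\mu_{n-\ell}\,(8\sigma^2+A_sa_m)+16v_m.
\end{equation}
When \(M_t\geqslant2\), one more draw lowers \((M_t-1)_+\) by one with
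probability \(M_t/N\leqslant2(M_t-1)/N\). When \(M_t\leqslant1\), this
quantity stays at zero. Thus \(\mu_{t+1}\geqslant(1-2/N)\mu_t\), and
\[
  \mu_n\geqslant(1-2\ell/N)\,\mu_{n-\ell}\geqslant\mu_{n-\ell}/2.
\]
Furthermore, \(\mu_n\leqslant\E M_n/N=(1-1/N)^n\leqslant(N-1)/n\), so
\(\sigma^2\mu_n\leqslant v_m\). Inserting these bounds and \eqref{eq:mu}
into \eqref{eq:two-stage} yields
\[
  R_n^\star\leqslant32v_m+2A_sa_m\rho_{m,n}
  \leqslant32\fR+2A_s\fD\leqslant4A_s(\fR+\fD),
\]
as required. \qed

\end{document}
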